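# UCB Exploration is Necessary and Sufficient for Reducing Infinite-Horizon to Finite-Horizon MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a guarantee for episodic reinforcement learning be turned into a bound on the *sample complexity of exploration* in a discounted MDP without resets? Dong et al. [4] argued that it cannot, and knew of no such reduction. We show that the answer depends on whether the episodic learner maintains upper confidence bounds (UCB). First, given a finite cover of the possible optimal Q-functions, we convert any optimistic episodic learner, as a black box, into an infinite-horizon agent. An optimistic $\sqrt K$ regret bound becomes a mistake bound of order $\epsilon^{-2}$. Second, we prove a converse. If an agent makes polynomially many mistakes when episodes may be preceded by known deterministic decisions, then an optimistic episodic learner can be extracted from it. Third, we find the exact cost of having no confidence bounds. There is a class with an $O(1/\epsilon)$ episodic mistake bound on which every agent makes $\exp\big((1-o(1))\frac{\ln^2(1/\epsilon)}{2\ln(1/\gamma)}\big)$ mistakes. A new Q-learning algorithm matches this, including the constant in the exponent, under realizability of $Q^*$ alone.

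## 1 Introduction

In a continuing task, a reinforcement learning agent follows one trajectory forever. The standard performance measure for this setting is the sample complexity of exploration [10]. It counts the time steps at which the agent's future behavior is more than $\epsilon$ worse than optimal from its current state.

For tabular MDPs, Delayed Q-learning [18] makes $\tilde O(SA\epsilon^{-4}(1-\gamma)^{-8})$ mistakes. Dong et al. [4] lowered this to $\tilde O(SA\epsilon^{-2}(1-\gamma)^{-7})$ by adapting the episodic Q-learning algorithm of Jin et al. [7]. Zhang, Zhou and Ji [21] then matched the lower bound of [13] for small $\epsilon$, up to logarithms. Beyond the tabular case, there are bounds for models learnable in the "knows what it knows" (KWIK) framework [15], and bounds linear in the number of candidate environments [14]. Most of the theory of function approximation, however, is episodic [6, 8, 9, 20].

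It is therefore natural to look for a reduction. Dong et al. showed how to pass from infinite-horizon bounds to finite-horizon bounds, and identified an obstacle to the reverse passage. An episodic guarantee concerns only initial states, so it tolerates a policy that is bad at a rarely reached state. An infinite trajectory may reach that state infinitely often. The same obstacle is noted in [21]. We are not aware of earlier work that either gives a general reduction or rules one out.

In this work, we determine when a reduction exists.

- **UCB is sufficient (Theorem 1).** Suppose an episodic learner keeps upper bounds on $V^*$ that are tight on average over $K$ episodes of length $T$, from arbitrary initial states. It yields an agent with $\tilde O(KT)$ mistakes. The only further input is a finite cover $\mathcal F$ of the possible functions $Q^*$, which enters through $\ln|\mathcal F|$.
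- **UCB is necessary (Theorem 2).** Join the episodes of a finite-horizon class into one trajectory, and allow a known deterministic decision problem before each. Any agent with few mistakes on these MDPs, however it explores, yields such a learner. The two problems are thus polynomially equivalent (Corollary 1).
- **The cost without UCB is quasi-polynomial (Theorems 3 and 4).** An ordinary episodic guarantee, even for adversarial initial states, is compatible with a mistake count exponential in $1/(1-\gamma)$ and superpolynomial in $1/\epsilon$. We give matching upper and lower bounds on the exponent.

The necessity statement contrasts with contextual bandits, where randomized exploration succeeds on classes with no useful confidence bounds [5]. The reason is that deep exploration cannot be made harmless by making it rare, since the agent is also evaluated in the middle of it.

Section 2 fixes notation. Section 3 presents the two reductions and their proofs. Section 4 compares them with earlier work and treats learning without confidence bounds. Section 5 concludes.

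## 2 Preliminary

An MDP has a countable state space, $A\ge2$ actions, a transition kernel, and deterministic rewards $r(s,a)\in[0,1]$. The discount factor $\gamma\in[1/2,1)$ is known, and $H=1/(1-\gamma)$. The optimal value functions are $V^*$ and $Q^*$. Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and $x_+=\max\{x,0\}$.

An *agent* may be randomized and history-dependent. Let $\mathcal H_t$ be generated by the trajectory up to $s_t$ and the agent's earlier coin flips, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. The value of the agent's non-stationary policy at time $t$ is $V^{\pi_t}(s_t)=\mathbb E_t\sum_{j\ge0}\gamma^jr_{t+j}$. With $\Delta_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$, the Bellman equation telescopes to
$$V^*(s_t)-V^{\pi_t}(s_t)=\mathbb E_t\sum_{j\ge0}\gamma^j\Delta_{t+j}.\tag{1}$$

**Definition 1.** Step $t$ is a *mistake* if $V^*(s_t)-V^{\pi_t}(s_t)>\epsilon$. An agent has **sample complexity of exploration** at most $n$ on a class $\mathcal M$, with parameters $(\epsilon,\delta)$, if in every $M\in\mathcal M$ it makes at most $n$ mistakes with probability at least $1-\delta$.

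An *episodic learner* works in episodes of length $T$. Before episode $k$ it publishes a function $U_k$ from states to $[0,H]$ and a policy $\mu_k$, which may be randomized and history-dependent. An adversary, who knows the MDP, everything published and all earlier episodes, then chooses an initial state $x_k$. The learner runs $\mu_k$ from $x_k$ and observes the episode and the coins that $\mu_k$ used. Let $J^\mu(x)$ be the expected discounted reward of $\mu$ over $T$ steps from $x$.

**Definition 2.** An episodic learner is a **$(K,\eta,\delta)$-UCB learner** for $\mathcal M$ if, for every $M\in\mathcal M$ and every adversary, with probability at least $1-\delta$,
$$U_k(x)\ge V^*(x)\quad\text{for all }k\le K\text{ and all }x,\tag{U1}$$
$$\sum_{k=1}^K\big(U_k(x_k)-J^{\mu_k}(x_k)\big)\le\eta K.\tag{U2}$$

These are the two steps of a standard optimistic regret proof. Running such a learner $j$ times in succession gives a $(jK,\eta,j\delta)$-UCB learner.

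A finite set $\mathcal F$ of $[0,H]$-valued functions of $(s,a)$ is an *$\eta$-cover* for $\mathcal M$ if every $M\in\mathcal M$ has some $f^*\in\mathcal F$ with $\|f^*-Q^*\|_\infty\le\eta$.

A class has *horizon $T$* if its members share an absorbing zero-reward state $\bot$, which every policy reaches from every state within $T$ steps. As in [4, Appendix C], we join episodes into a single trajectory. We also allow some fully known decisions before each episode.

**Definition 3.** Let $\mathcal M$ have horizon $T$. A *preamble* is a deterministic decision tree with rewards in $[0,1]$ on its edges. Its leaves are states of $\mathcal M$, possibly $\bot$, and it may consist of a single leaf. An MDP in $\mathrm{Loop}(\mathcal M,P,\omega)$ is specified by some $M\in\mathcal M$ and a *scheduler*, which is an arbitrary map from past trajectories to preambles of depth at most $P$. It proceeds in rounds:

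1. The scheduler's preamble is shown to the agent, who walks from its root to a leaf.
2. The agent moves in $M$ from that leaf until it reaches $\bot$.
3. Each step at $\bot$ ends the round with probability $\omega>0$.

The state includes the past trajectory and the current preamble, so this is an ordinary MDP. From any step, the discounted value of all later rounds is at most $\sum_j\gamma^jj\omega\le\omega H^2$.

We use two standard martingale bounds, proved in Appendix A.

**Lemma 1.** Let $(\mathcal G_i)$ be a filtration, let $\ell>0$ and $0<\eta\le1$, and let $X_i,Y_i$ be $\mathcal G_{i+1}$-measurable. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\ell}$.

(a) If $Y_i\in[0,c]$, then $\sum_{i\le n}\mathbb E[Y_i\mid\mathcal G_i]\le2\sum_{i\le n}Y_i+2c\ell$.

(b) If $|X_i|\le2H$, $\mathbb E[X_i\mid\mathcal G_i]=0$ and $\mathbb E[X_i^2\mid\mathcal G_i]\le4H^2\nu_i$ with $\nu_i$ $\mathcal G_i$-measurable, then $\sum_{i\le n}X_i\le\eta\sum_{i\le n}\nu_i+4H^2\ell/\eta$.

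## 3 Main Results

### 3.1 Algorithm

**Algorithm 1: Infinite-horizon agent from a UCB learner**

*Input:* $\epsilon$, a UCB learner $\mathcal L$, and a cover $\mathcal F$.

Set $\eta=\epsilon/(30H^2)$, $\lambda=\eta/(4H^2)$, $b=10H\eta$, and $w(f)=1$ for all $f\in\mathcal F$. Repeat forever:

1. Let $s$ be the current state and $(U,\mu)$ the current output of $\mathcal L$. Let $p$ be the law of the first action of $\mu$ from $s$.
2. Set
$$g(f)=I\Big[U(s)-\sum_ap(a)f(s,a)>b\Big],\qquad\theta=\frac{\sum_fw(f)g(f)}{1+\sum_fw(f)},$$
and draw $\chi\sim\mathrm{Bernoulli}(\theta)$.
3. Start $\mu$ at $s$ with fresh coins and execute one step. Observe $r$ and $s'$.
4. Set $y=U(s)-r-\gamma U(s')-6\eta$, and update $w(f)\leftarrow w(f)\big(1+\lambda g(f)y\big)$ for all $f$.
5. If $\chi=1$, execute the remaining $T-1$ steps of $\mu$ and give the episode to $\mathcal L$. Otherwise leave $\mathcal L$ unchanged.

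If $\mathcal L$ ever receives $K$ episodes, it is restarted. We will show that this is unlikely to happen.

Most of the time the agent treats each state as a new initial state and uses only the learner's first action. Each $f$ bets that the Bellman residual of $U$ is positive wherever $f$ considers $U$ too high. Full episodes are started where the successful bettors point. The weight update is the Prod rule of [2].

### 3.2 Sample Complexity of Exploration

**Theorem 1 (UCB is sufficient).** Let $\mathcal M$ be any class of MDPs, let $\eta=\epsilon/(30H^2)$, and let $\mathcal F$ be an $\eta$-cover for $\mathcal M$. Let $\mathcal L$ be a $(K,\eta,\delta)$-UCB learner for $\mathcal M$ with episode length $T$, where
$$K\ge\frac{24H^2}{\eta^2}\ln\frac{1+|\mathcal F|}{\delta}.$$
In every $M\in\mathcal M$ and from every initial state, with probability at least $1-6\delta$, the number of mistakes of Algorithm 1 is at most
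$$KT+O\big(K\ln(H/\epsilon)\big).$$

Thus the number of mistakes on the whole infinite trajectory is essentially the number of samples used by the episodic learner.

**Theorem 2 (UCB is necessary).** Let $\mathcal M$ have horizon $T$. Let $D\ge1$ be an integer, $P\ge T+D$ and $\omega\le\epsilon/H^2$. Suppose some agent has sample complexity of exploration at most an integer $n$ on $\mathrm{Loop}(\mathcal M,P,\omega)$, with parameters $(\epsilon,\delta)$. Put
$$m=n+\lceil\log_2(2H/\epsilon)\rceil,\qquad\kappa=(mH/\epsilon)^{1/D}.$$
Then for every $K\ge\max\{Hn/\epsilon,\ 5H^2\epsilon^{-2}\ln(1/\delta)\}$, the class $\mathcal M$ has a
$$\big(K,\ 13D\kappa\gamma^{-D}\epsilon,\ 4H\delta/\epsilon\big)\text{-UCB learner}.$$
The learner is built from the agent's action probabilities alone.

Little accuracy is lost. If $D=\lceil\ln(mH/\epsilon)\rceil\le H$, the accuracy is $O(\epsilon\ln(mH/\epsilon))$. For any $\gamma$, the choice $D=\lceil\sqrt{\ln(mH/\epsilon)}\,\rceil$ loses only a factor $\exp\big(O(\sqrt{\ln(mH/\epsilon)})\big)$.

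**Corollary 1 (Equivalence).** Consider a family of finite-horizon classes $\mathcal M$, each with a size parameter $d\ge\max\{T,H\}$ and with $\eta$-covers satisfying $\ln|\mathcal F|\le\mathrm{poly}(d,1/\eta)$. The following are equivalent.

(i) For all $\eta,\delta$, the class $\mathcal M$ has a $(K,\eta,\delta)$-UCB learner with $K\le\mathrm{poly}(d,1/\eta,\ln(1/\delta))$.

(ii) For all $\epsilon,\delta,P$, there are $\omega\in(0,\epsilon/H^2]$ and an agent whose sample complexity of exploration on $\mathrm{Loop}(\mathcal M,P,\omega)$ is at most $\mathrm{poly}(d,P,1/\epsilon,\ln(1/\delta))$.

The corollary is derived in Appendix B.

We first explain why the two obvious reductions fail. If the agent runs complete episodes forever, a rare bad branch of $\mu_k$ may be visited infinitely often. If it replans at every step, the learner never receives an episode. The agent must therefore run finitely many episodes and start them where $U$ is loose. But the learner does not report where $U$ is loose, and those steps can be arbitrarily sparse among noisy ones.

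The proofs are arranged as follows. Section 3.3 reduces counting mistakes to bounding a sum along the trajectory. Lemma 3 bounds that sum for Algorithm 1. Lemma 4 shows that an agent's choice between a sure payoff and an episode reveals bounds on $V^*$. The theorems follow in Sections 3.5 and 3.6.

### 3.3 Sufficient Condition for $\epsilon$-optimality

We will use (1) to bound the loss at time $t$ by $\epsilon/2+\mathbb E_t\sum_j\gamma^jZ_{t+j}$ for a suitable nonnegative process $Z$. Step $t$ is then $\epsilon$-optimal whenever the second term is at most $\epsilon/2$. The next lemma counts the exceptions, by a blocking argument like that of [4].

**Lemma 2.** Let $Z_t\in[0,2H]$ be $\mathcal H_{t+1}$-measurable, and let $R=\lceil H\ln(8H^2/\epsilon)\rceil$. With probability at least $1-\delta$, the number of $t$ with $\mathbb E_t\sum_{j\ge0}\gamma^jZ_{t+j}>\epsilon/2$ is at most
$$\frac{8R}{\epsilon}\Big(\sum_{t\ge1}Z_t+2HR\ln\frac R\delta\Big).$$

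*Proof.* Let $Y_t=\sum_{j<R}Z_{t+j}$. It lies in $[0,2HR]$ and is $\mathcal H_{t+R}$-measurable. Since $2H^2\gamma^R\le\epsilon/4$, each counted step has $\mathbb E_tY_t>\epsilon/4$. Apply Lemma 1(a) with $\ell=\ln(R/\delta)$ to each residue class modulo $R$. Within a class, the $Y_t$ sum to at most $\sum_tZ_t$. Hence
$$\sum_t\mathbb E_tY_t\le2R\sum_tZ_t+4HR^2\ln(R/\delta).$$
Dividing by $\epsilon/4$ gives the claim. ∎

### 3.4 Key Lemmas

Number the iterations of Algorithm 1 by $i=1,2,\dots$. Let $s^i,U^i,\mu^i,p^i,\theta_i,\chi_i,y_i$ be the quantities in iteration $i$, and let $g_i$ be the value of $g(f^*)$. Define
$$e_i=U^i(s^i)-\sum_ap^i(a)Q^*(s^i,a),\qquad z_i=(e_i-b-\eta)_+,\qquad J_i=J^{\mu^i}(s^i).$$

**Lemma 3.** Under the assumptions of Theorem 1, the following hold with probability at least $1-5\delta$. Fewer than $K$ episodes are ever started, $U^i\ge V^*$ for all $i$, and
$$\sum_{i\ge1}\chi_i\big(U^i(s^i)-J_i\big)\le\eta K,\qquad\sum_{i\ge1}z_i\le2H\eta K.$$

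*Proof.* Put $\ell=\ln((1+|\mathcal F|)/\delta)$ and $B=\ell/\lambda=4H^2\ell/\eta$. Then $6B\le\eta K$, $H\le B$ and $4\eta\ell\le B$.

**The good event.** Given the past, $\chi_i$ is independent of the transition in line 3. Each episode given to $\mathcal L$ is therefore a genuine run of its published policy, and the rest of the process acts as an adversary in the sense of Definition 2. If this adversary supplies fewer than $K$ initial states, extend its sequence arbitrarily. So (U1) and (U2) hold with probability at least $1-\delta$. Under (U1) every term of (U2) is nonnegative, so every partial sum is also at most $\eta K$.

With $r$ and $s'$ as observed in line 3 of iteration $i$, define
$$u_i=(U^i-V^*)(s'),\qquad\xi_i=\sum_ap^i(a)Q^*(s^i,a)-r-\gamma V^*(s').$$
Then
$$y_i=e_i-\gamma u_i+\xi_i-6\eta.\tag{2}$$
We have $|y_i|\le2H$ and $|\xi_i|\le H$, and $\xi_i$ has mean zero given the past and $\chi_i$.

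Let $k_n=\sum_{i\le n}\chi_i$. In the rest of the proof all sums run over $i\le n$. By Lemma 1, with probability at least $1-4\delta$, for all $n$,
$$\begin{aligned}\sum\theta_i&\le2k_n+2\ell,&\qquad\sum(\theta_i-\chi_i)y_i&\le\eta\sum\theta_i+B,\\ \sum\chi_i\xi_i&\le\eta\sum\theta_i+B,&-\sum g_i\xi_i&\le\eta\sum g_i+B.\end{aligned}\tag{3}$$
Assume (U1), (U2) and (3), and fix $n$ with $k_{n-1}<K$. Then $U^i\ge V^*$ and $u_i\ge0$ for all $i\le n$.

**The weights.** Iteration $i$ multiplies $W=1+\sum_fw(f)$ by $1+\lambda\theta_iy_i$. Also $W\ge\max\{1,w(f^*)\}$. Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, and $\lambda y_i^2\le\eta$, we obtain
$$\max\Big\{0,\ \sum g_i(y_i-\eta)\Big\}\le\sum\theta_iy_i+B.\tag{4}$$

**The right side of (4).** Since $J_i\le\sum_ap^i(a)Q^*(s^i,a)$, we have $\sum\chi_ie_i\le\sum\chi_i(U^i(s^i)-J_i)\le\eta K$. By (2) and (3),
$$\begin{aligned}\sum\theta_iy_i&\le\sum\chi_i(e_i-\gamma u_i-6\eta)+2\eta\sum\theta_i+2B\\&\le\eta K-\gamma\sum\chi_iu_i-2\eta k_n+3B.\end{aligned}\tag{5}$$

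**The left side of (4).** If $e_i>b+\eta$ then $g_i=1$, and if $g_i=1$ then $e_i>b-\eta$. Hence
$$g_ie_i\ge z_i+g_i(b-\eta).$$
If $\chi_i=0$, iteration $i+1$ starts at $s'$ with the same function $U$, so $u_i\le e_{i+1}$. For either value of $\chi_i$, this gives
$$g_iu_i\le g_i(b+\eta)+z_{i+1}+\chi_iu_i.$$
Moreover $(b-\eta)-\gamma(b+\eta)\ge8\eta$ and $z_{n+1}\le H$. By (2) and (3),
$$\begin{aligned}\sum g_i(y_i-\eta)&\ge\sum g_i(e_i-\gamma u_i-8\eta)-B\\&\ge\frac1H\sum z_i-\gamma\sum\chi_iu_i-2B.\end{aligned}\tag{6}$$

**Conclusion.** From (4) and (5) we get $2\eta k_n\le\eta K+4B$, so $k_n\le5K/6<K$. By induction, the condition $k_{n-1}<K$ holds for every $n$. On combining (4), (5) and (6), the terms $\gamma\sum\chi_iu_i$ cancel. This leaves $\sum z_i\le H(\eta K+6B)\le2H\eta K$ for every $n$. ∎

We now turn to the setting of Theorem 2. In the rest of this subsection and in Section 3.6, $V^*$ refers to the finite-horizon MDP $M$.

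Call a step a *blunder* if the agent's expected discounted reward in the rest of the current round is more than $2\epsilon$ below the best possible. Later rounds are worth at most $\omega H^2\le\epsilon$, so every blunder is a mistake. Whether a step is a blunder depends on $M$, the agent and the history, but not on the scheduler. Therefore
$$\Pr[\text{more than }n\text{ blunders}]\le\delta\tag{7}$$
for every scheduler. By averaging, (7) also holds for schedulers that use independent private randomness.

Put
$$\zeta=\epsilon/H,\qquad c=2\epsilon\kappa,\qquad\Gamma=\gamma^{-D}(cD+4\epsilon),\qquad H_T=\sum_{j<T}\gamma^j.$$
Note that $V^*\le H_T\le H$. For a state $x$ and a number $v\ge0$ with $v+cD\le H_T$, the *offer* $(x,v)$ is the following preamble.

- The agent starts at gate $D$.
- At gate $j\ge1$, one action, *go*, pays $(1-\gamma)v$ and leads to gate $j-1$. Gate $0$ is the leaf $x$. If the agent reaches it, we say that it *enters*.
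- Every other action at gate $j$ *stops*, for a sure payoff $v_j=v+c\sum_{i<j}\gamma^i$. This is paid as $T$ consecutive rewards $v_j/H_T$, after which the agent is at $\bot$.

An offer has depth at most $D+T$, and its rewards lie in $[0,1]$.

**Lemma 4.** Condition on any history ending at a round boundary. Repeat the offer $(x,v)$ until the agent enters, but at most $m$ times.

(a) If $V^*(x)\le v$, the probability that the agent enters without a blunder at any gate is at most $\zeta$.

(b) If $V^*(x)>v+\Gamma$, the probability that it never enters and makes at most $n$ blunders in these rounds is at most $\zeta/2$.

*Proof.* (a) With $v_0=v$, we have $v_j=c+(1-\gamma)v+\gamma v_{j-1}$. By induction, the best value in the round from gate $j\ge1$ is $v_j$, and going is worth at most $v_j-c$. So at a gate without a blunder, the agent goes with probability at most $2\epsilon/c=1/\kappa$. It passes all $D$ gates of a given round without a blunder with probability at most $\kappa^{-D}=\zeta/m$. Sum over the $m$ rounds.

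(b) From gate $D$, entering and then acting optimally is worth
$$v+\gamma^D(V^*(x)-v)>v+cD+4\epsilon.$$
Any path that stops is worth at most $v+cD$. So if the first step of a round is not a blunder, the agent enters in that round with conditional probability at least $1/2$. On the event in (b), at least $m-n$ such rounds pass without an entry. This has probability at most $2^{-(m-n)}\le\zeta/2$. ∎

### 3.5 Proof for Theorem 1

If iteration $i$ begins at time $t$, let
$$Z_t=\Big(V^*(s^i)-\sum_ap^i(a)Q^*(s^i,a)-b-\eta\Big)_++\chi_i\big(V^*(s^i)-J_i\big).$$
At all other times let $Z_t=0$. Then $Z_t\in[0,2H]$.

Consider the sum of the gaps $\Delta$ during iteration $i$, discounted from its first step. Condition on the past and on $\chi_i$. If $\chi_i=0$, the expectation of this sum is $V^*(s^i)-\sum_ap^i(a)Q^*(s^i,a)$. If $\chi_i=1$, telescoping shows that it is at most $V^*(s^i)-J_i$. In both cases it is at most $b+\eta+Z_t$.

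Since $H(b+\eta)\le11H^2\eta\le\epsilon/2$, equation (1) shows that at every time $t$ that begins an iteration,
$$V^*(s_t)-V^{\pi_t}(s_t)\le\frac\epsilon2+\mathbb E_t\sum_{j\ge0}\gamma^jZ_{t+j}.$$
This inequality does not rely on any good event.

On the event of Lemma 3 we have $V^*\le U^i$, so $\sum_tZ_t\le\sum_iz_i+\eta K\le3H\eta K$. By Lemma 2, the number of mistakes at times that begin an iteration is at most
$$\frac{8R}\epsilon\Big(3H\eta K+2HR\ln\frac R\delta\Big)\le\frac{RK}H+\frac{16HR^2}\epsilon\ln\frac R\delta=O\Big(K\ln\frac H\epsilon\Big).$$
The last step uses $K\ge H^6\epsilon^{-2}\ln(2/\delta)$. Every other time lies inside one of fewer than $K$ episodes, so there are at most $KT$ of them. The total failure probability is at most $6\delta$. ∎

### 3.6 Proof for Theorem 2

**The learner.** The learner keeps a simulated trajectory $h$ of the agent, made of complete rounds. It draws each action from the agent's conditional law given the trajectory so far. That law does not depend on the environment. A round in which the agent does not enter can be simulated without access to $M$.

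For a state $x$, call $v\in\{0,\epsilon,2\epsilon,\dots\}$ *refused* if either of the following holds:

- $v+cD>H_T$;
- given $h$, the probability that the agent does not enter in $m$ consecutive offers $(x,v)$ is at least $\zeta$.

Let $v(x)$ be the least refused value. The learner publishes
$$U(x)=\min\{H,\ v(x)+\Gamma\}.$$

Its policy from initial state $x$ is as follows. If $v(x)=0$, it presents the one-leaf preamble $x$, so the agent enters at once. Otherwise it simulates the offer $(x,v(x)-\epsilon)$ until the agent enters, at most $m$ times. If the agent enters, it controls the real episode until $\bot$, and the wait at $\bot$ is simulated. If it never enters, the learner plays a fixed action throughout the real episode and ignores the outcome. Finally, the agent's new rounds are appended to $h$.

Fix $M$ and an adversary. The simulated trajectory has the same law as a run of the original agent against a scheduler with independent private randomness. That randomness consists of the adversary's coins and the outcomes of the ignored episodes. We analyze this run, to which (7) applies.

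**Proof of (U1).** Modify the scheduler as follows. At the first $k\le K$ for which some $x$ has $U_k(x)<V^*(x)$, it presents the offer $(x,v(x))$ for $m$ rounds. This is allowed, since the scheduler may depend on $M$ and $U_k$ is a function of the trajectory.

At that point $v(x)+\Gamma<V^*(x)\le H_T$. So the offer is well defined, and $v(x)$ was refused for the second reason. The agent therefore fails to enter with conditional probability at least $\zeta$. By Lemma 4(b), it makes more than $n$ blunders with conditional probability at least $\zeta/2$. Applying (7) to the modified scheduler shows that (U1) fails with probability at most $2\delta/\zeta$.

**Proof of (U2).** Return to the unmodified scheduler. Let $G_k$ be the discounted return of real episode $k$ if the agent enters, and let $G_k=H$ otherwise. Let $\beta_k$ be the indicator of a blunder in the rounds belonging to episode $k$.

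First condition on $x_k$ and the observable past. The value offered was not refused, so the agent fails to enter with probability at most $\zeta$. Hence $G_k\in[0,H]$ has conditional mean at most $J^{\mu_k}(x_k)+\epsilon$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_{k\le K}\big(G_k-J^{\mu_k}(x_k)\big)\le2\epsilon K.\tag{8}$$

Now condition also on the agent's past coins, and consider
$$X_k=U_k(x_k)-G_k-H\beta_k\in[-2H,H].$$
Let $\mathcal E_k$ be the event that the agent enters, with no blunder in these rounds up to and including its first step at $x_k$. Outside $\mathcal E_k$ we have $X_k\le0$. There are two cases.

- Suppose $V^*(x_k)\le v(x_k)-\epsilon$. By Lemma 4(a), $\mathcal E_k$ has conditional probability at most $\zeta$. So $X_k$ has conditional mean at most $H\zeta=\epsilon$.
- Suppose $V^*(x_k)>v(x_k)-\epsilon$, which includes the case $v(x_k)=0$. Then $U_k(x_k)\le V^*(x_k)+\Gamma+\epsilon$. On $\mathcal E_k$, the expectation of $G_k$ at the time of entry is at least $V^*(x_k)-2\epsilon$. So $X_k$ has conditional mean at most $\Gamma+3\epsilon$.

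Since $K\ge5H^2\epsilon^{-2}\ln(1/\delta)$, Azuma–Hoeffding gives $\sum_{k\le K}X_k\le(\Gamma+4\epsilon)K$ with probability at least $1-\delta$. By (7), $H\sum_k\beta_k\le Hn\le\epsilon K$ with probability at least $1-\delta$. Adding these two bounds to (8),
$$\sum_{k\le K}\big(U_k(x_k)-J^{\mu_k}(x_k)\big)\le(\Gamma+7\epsilon)K\le13D\kappa\gamma^{-D}\epsilon K.$$
The total failure probability is at most $2\delta/\zeta+3\delta\le4H\delta/\epsilon$. ∎

## 4 Discussion

### 4.1 Comparison with previous results

**Optimistic algorithms.** Suppose an analysis establishes (U1) and bounds the sum in (U2) by $\tilde O(\sqrt{CK})$, with $T=\tilde O(H)$. Theorem 1 then gives a sample complexity of exploration of
$$\tilde O\Big(\frac{H^5C+H^6\ln(|\mathcal F|/\delta)}{\epsilon^2}\Big).$$
To use an undiscounted learner, give it the reward $\gamma^{j-1}r$ at stage $j$, add $\gamma^TH$ to its upper bound, and truncate at $H$.

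The regret proofs in [7] and [9] have this form and allow adversarial initial states. In particular, the $\tilde O(SA/\epsilon^2)$ dependence proved in [4] follows from [7] by a black-box argument, with a larger power of $H$. We do not improve the specialized tabular bounds of [21]. Our reductions are statistical, and we make no claim of computational efficiency.

**General frameworks.** The closest positive results are the generic PAC-MDP theorem of [17] and the KWIK reduction of [15]. Both rely on a set of state-action pairs whose dynamics or backups are known accurately. Policy certificates [3] require an episodic learner to bound its own loss in advance. Definition 2 asks only for a one-sided bound that is tight on average, and the learner need not know where it is loose. Explicit exploration phases go back to [11] and also appear in [14]. Clipped sums resembling $\sum_iz_i$ appear in [21]. We know of no earlier converse like Theorem 2.

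**Eluder dimension.** Theorem 2 turns obstacles to optimism into obstacles for every agent. Take $T=1$ and two actions, a safe one paying $1/2$ and a risky one paying an unknown $\phi(x)\in\{0,1\}$. Suppose there are states $x_1,\dots,x_N$ and candidates $\phi_0,\dots,\phi_N$ such that, for each $k\ge1$,
$$\phi_0(x_k)=0,\qquad\phi_k(x_k)=1,\qquad\phi_k(x_j)=0\ \text{ for }j<k.$$
This is a one-sided version of the eluder dimension [16].

Every UCB learner with $\eta<1/4$ and $\delta<1/3$ has $K>N$. To see this, suppose $K\le N$ and present $x_1,\dots,x_K$ under $\phi_0$. The first $k-1$ episodes have the same law as under $\phi_k$, so $U_k(x_k)\ge1$ with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-3\delta>0$, both (U1) and (U2) hold and half of the terms in (U2) are at least $1/2$. This forces $\eta\ge1/4$.

By Theorem 2, the looped class has polynomial sample complexity only if $N$ is polynomial. The example also shows that preambles cannot be omitted. Let the candidates be zero and the indicators of single states, let $P=0$, and let $\omega\le\epsilon/(2H^2)$. An agent that tries the risky action with probability $\epsilon$ until it sees reward $1$ makes $O(\epsilon^{-1}\ln(1/\delta))$ mistakes, whatever $N$ is.

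**Lower bound.** For learners without confidence bounds, the obstacle raised in [4] is real. The next theorem needs no preambles and rules out every polynomial reduction from ordinary episodic guarantees.

**Theorem 3.** Let $\epsilon\le1/200$ and $\bar\epsilon=8\epsilon(2+\ln(1/\epsilon))$. There is a class $\mathcal M$ of finite MDPs with two actions and $\ln|\mathcal M|=O(H\ln^2(1/\epsilon))$ with the following properties.

(a) For every episode length $T$ and adversarial initial states, some episodic learner is within $\epsilon$ of the optimal $T$-step return in all but $\lceil(H/\epsilon)\ln(1/\delta)\rceil$ episodes, with probability at least $1-\delta$.

(b) With parameters $(\epsilon,1/4)$, every agent has sample complexity of exploration at least
$$\frac{\sqrt{\bar\epsilon}}4\exp\Big(\frac{\ln^2(1/\bar\epsilon)}{2\ln(1/\gamma)}\Big).$$

For constant $\epsilon$ this bound is $e^{\Omega(H)}$. The construction is in Appendix C.

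### 4.2 Extension to other settings

**Realizability alone.** Suppose only the cover $\mathcal F$ is available. We assume no learner, no Bellman completeness and no structure in the dynamics. The sample complexity of exploration is still finite, and it is logarithmic in $|\mathcal F|$.

**Theorem 4.** Let $\mathcal F$ be an $\epsilon/(30H^2)$-cover for $\mathcal M$. There is a Q-learning algorithm whose sample complexity of exploration on $\mathcal M$, with parameters $(\epsilon,\delta)$, is at most
$$\mathrm{poly}(A,H,1/\epsilon)\cdot\ln\frac{|\mathcal F|}\delta\cdot\exp\Big(\frac{\ln^2(60AH^2/\epsilon)+4}{2\ln(1/\gamma)}\Big).$$

The algorithm and proof are in Appendix D. For comparison, the bound of [14] allows non-Markov environments, but it uses complete models and deterministic policies, and is linear in the number of models.

**The exact rate.** Fix $\gamma$ and $A$, let $\epsilon\to0$, and put
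$$\Lambda=\exp\Big(\frac{\ln^2(1/\epsilon)}{2\ln(1/\gamma)}\Big).$$
Theorem 4 gives the upper bound $\Lambda^{1+o(1)}\ln(|\mathcal F|/\delta)$. Theorem 3 gives the lower bound $\Lambda^{1-o(1)}$ for a class with $\ln|\mathcal F|=O(\ln^2(1/\epsilon))$. So in the worst case, an efficient episodic learner without confidence bounds does not improve even the leading constant in the exponent.

## 5 Conclusion

Given a cover of the optimal Q-functions, an optimistic episodic learner yields an infinite-horizon mistake bound, and $\sqrt K$ regret becomes $\epsilon^{-2}$ mistakes. Conversely, once known decisions may precede each episode, every sample efficient agent yields an optimistic episodic learner. Without confidence bounds, the optimal number of mistakes is quasi-polynomial in $1/\epsilon$. We leave open the best power of $1/(1-\gamma)$ in Theorem 1, and whether the reduction can be made computationally efficient.

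## A Proof of Lemma 1

(a) For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. Hence
$$\exp\Big(\frac1c\sum_{i\le n}\Big(\frac12\mathbb E[Y_i\mid\mathcal G_i]-Y_i\Big)\Big)$$
is a supermartingale.

(b) Let $\lambda=\eta/(4H^2)$, so that $|\lambda X_i|\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\mathbb E[e^{\lambda X_i}\mid\mathcal G_i]\le e^{\lambda\eta\nu_i}$. Hence $\exp\big(\lambda\sum_{i\le n}(X_i-\eta\nu_i)\big)$ is a supermartingale.

Both processes are nonnegative and start at $1$. By Ville's inequality, each exceeds $e^\ell$ at some time with probability at most $e^{-\ell}$. ∎

## B Proof of Corollary 1

**(i) implies (ii).** Let $\eta=\epsilon/(30H^2)$ and $\omega=\eta/(2H^2)$. Take a $(K,\eta/2,\delta/6)$-UCB learner for $\mathcal M$. We may assume $U_k(\bot)=0$.

For a function $U$ on the states of $\mathcal M$, let $\bar U$ be its extension to preamble nodes by backward induction: $\bar U(\text{node})=\max_a\{r+\gamma\bar U(\text{child})\}$. The optimal value in the looped MDP lies between $\overline{V^*}$ and $\overline{V^*}+\eta/2$.

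Define a learner for the looped class with episode length $P+T$. It publishes $\min\{H,\bar U_k+\eta/2\}$. From an initial state inside a preamble, it walks greedily with respect to $\bar U_k$ to a leaf $x$. From any other initial state, it lets $x$ be the current state of $M$. It then runs $\mu_k$ from $x$ until $\bot$, and gives this episode, padded with simulated steps at $\bot$, to the inner learner. Later actions are arbitrary.

Property (U1) is inherited. On that event, the $k$-th term of (U2) is at most $U_k(x)-J^{\mu_k}(x)+\eta/2$. So this is a $(K,\eta,\delta/6)$-UCB learner for the looped class.

Backward induction from $\max_af(x,a)$ likewise extends an $\eta/2$-cover for $\mathcal M$ to an $\eta$-cover for the looped class, of the same size. Repeating the inner learner polynomially many times, with correspondingly smaller failure probability, meets the lower bound on $K$ in Theorem 1. That theorem gives (ii).

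**(ii) implies (i).** Apply Theorem 2 with $P=T+D$ and an agent whose failure probability is $\delta\epsilon/(4H)$. By (ii), there is an integer $C$, independent of $D$, with
$$mH/\epsilon\le\big(dD\ln(e/\delta)/\epsilon\big)^C.$$
Take $D=2C$. Since $\gamma\ge1/2$, the learner's accuracy is $O\big(\sqrt{\epsilon d\ln(e/\delta)}\big)$. This is at most $\eta$ for a polynomially small $\epsilon$, and then $K$ is polynomial. ∎

## C A hard instance for learners without confidence bounds

We prove Theorem 3. The instance consists of many chains of the combination-lock type [12], with costs that grow along each chain. Let
$$D=\Big\lfloor\frac{\ln(1/\bar\epsilon)}{\ln(1/\gamma)}\Big\rfloor,\qquad c_j=2\epsilon\gamma^{-j},\qquad\rho=\prod_{j=0}^{D-1}\frac{\gamma^j}2,\qquad N=\Big\lceil\max\Big\{\frac1\rho,\frac{H^2}\epsilon\Big\}\Big\rceil.$$
Since $\epsilon\le1/200$, we have $\bar\epsilon<1/e$ and $1\le D\le H\ln(1/\epsilon)$. From $\gamma^D\ge\bar\epsilon$ we get $c_j\le1/8$ for $j<D$, and
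$$\gamma^DH/4\ge2\epsilon D+4\epsilon.\tag{9}$$

**The class.** The states are a hub $o$, which is the initial state, and pairs $(i,j)$ with $1\le i\le N$ and $0\le j\le D$. The states $(i,\cdot)$ form *corridor* $i$, and $(i,D)$ is its *vault*. In $M_0$:

- The hub pays $1/2$ and leads to $(i,0)$ for a uniformly random $i$.
- At $(i,j)$ with $j<D$, the action *leave* pays $1/2$ and leads to the hub. The action *go* pays $1/2-c_j$ and leads to $(i,j+1)$.
- A vault pays $1/2$. The agent stays there with probability $\gamma$ and otherwise returns to the hub.

The MDP $M_i$ differs from $M_0$ only in that vault $i$ pays $1$. Let $\mathcal M=\{M_0,\dots,M_N\}$. Then $\ln|\mathcal M|=O(H\ln^2(1/\epsilon))$.

**Values.** Write $W=V^*-H/2\ge0$. In $M_0$ we have $W=0$, so going at $(i,j)$ has gap $c_j$.

In $M_i$, every state outside corridor $i$ has $W\le W(o)$. Thus $W(o)\le\gamma\big(H/(2N)+W(o)\big)$, which gives $W(o)\le H^2/(2N)\le\epsilon/2$. A stay in vault $i$ earns expected discounted excess reward $1/(2(1-\gamma^2))\ge H/4$. By (9),
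$$W(i,0)\ge\gamma^DH/4-2\epsilon D\ge4\epsilon.$$
So leaving at $(i,0)$ has gap at least $3\epsilon$.

**Proof of (a).** Until it observes reward $1$, the learner flips a coin at the start of each episode. With probability $\epsilon/H$ it always goes, and otherwise it always leaves. A reward of $1$ identifies the MDP, and from then on it acts optimally.

The randomized policy earns at least $\frac12\sum_{j<T}\gamma^j-\epsilon/8$. The optimal $T$-step return is at most $\frac12\sum_{j<T}\gamma^j+\epsilon/2$, unless the true MDP is some $M_i$ and the episode starts at $(i,j)$ with $D-j<T$. Each such episode reveals the reward $1$ with probability at least $\epsilon/H$. With probability at least $1-\delta$, this happens within $\lceil(H/\epsilon)\ln(1/\delta)\rceil$ such episodes.

**Proof of (b).** Call a step at $(i,j)$ with $j<D$ *rash* if the agent's conditional probability of going exceeds $\epsilon/c_j=\gamma^j/2$. By (1):

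- in $M_0$, every rash step is a mistake;
- in $M_i$, every step at $(i,0)$ that is not rash is a mistake.

Suppose that in $M_0$ an agent makes at most $n$ mistakes with probability at least $3/4$, for an integer $n<1/(4\rho)$. Then $n\le N/3$, so the expected fraction of corridors that ever contain a rash step is at most $\frac14+\frac34\cdot\frac13=\frac12$. Fix a corridor $i$ for which this probability is at most $1/2$.

Under every policy, $(i,0)$ is visited infinitely often almost surely. From each visit, the probability of walking to the vault without a rash step is at most $\rho$. Let $\mathcal E$ be the event that the first $n+1$ visits to $(i,0)$ are not rash and all precede the first visit to vault $i$. In $M_0$,
$$\Pr[\mathcal E]\ge\tfrac12-n\rho>\tfrac14.$$
The two MDPs agree until vault $i$ is visited, so $\mathcal E$ has the same probability in $M_i$. There it implies $n+1$ mistakes. The sample complexity of exploration is therefore at least $1/(4\rho)$.

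Finally, $\gamma\ge1/2$ gives
$$\ln\frac1\rho\ge\frac{D(D+1)}2\ln\frac1\gamma\ge\frac{\ln^2(1/\bar\epsilon)}{2\ln(1/\gamma)}-\frac12\ln\frac1{\bar\epsilon}.\qquad∎$$

## D Q-learning under realizability alone

We prove Theorem 4. Predictions are made by defensive forecasting [19], and actions are chosen by inverse gap weighting [1, 5].

Let $\eta=\epsilon/(30H^2)$, $\lambda=\eta/(4H^2)$ and $L=\lceil H\ln(1/\eta)\rceil$. Define accuracy levels by $b_0=H$ and $b_{k+1}=\gamma b_k+6\eta$. Then
$$0\le b_k-b_{k+1}=\gamma^k(1-6\eta)\le\gamma^k,\qquad b_L\le7H\eta.$$
For $f\in\mathcal F$ and $0\le k\le L$, define the *stake*
$$g_{f,k}(s,a,q)=\operatorname{sgn}\big(f(s,a)-q\big)\cdot\min\Big\{1,\ \frac{\big(|f(s,a)-q|-\gamma b_k-3\eta\big)_+}\eta\Big\}.$$

**Algorithm 2: Q-learning with defensive forecasts**

Set $w_1(f,k)=w_2(f,k)=1$ for all $f,k$. At each time $t$:

1. For each action $a$, let $q_t(a)$ be the smallest $q\in[0,H]$ with $\sum_{f,k}w_t(f,k)\,g_{f,k}(s_t,a,q)=0$. Let $v_t=\max_aq_t(a)$, attained at $\hat a_t$.
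2. Play each $a\ne\hat a_t$ with probability $p_t(a)=\dfrac{\eta}{A(\eta+v_t-q_t(a))}$, and play $\hat a_t$ with the remaining probability.
3. Observe $r_t$ and $s_{t+1}$, and compute $v_{t+1}$ as in line 1. With $y_t=r_t+\gamma v_{t+1}-q_t(a_t)$, set
$$w_{t+2}(f,k)=w_t(f,k)\big(1+\lambda\,g_{f,k}(s_t,a_t,q_t(a_t))\,y_t\big).$$

The sum in line 1 is continuous in $q$, nonnegative at $0$ and nonpositive at $H$, so the root exists. Odd and even times use separate weights, so $v_{t+1}$ is available in line 3. Also $p_t(\hat a_t)\ge1/A$ and $\mathbb E_t[v_t-q_t(a_t)]\le\eta$.

*Proof of Theorem 4.* Put
$$e_t(a)=Q^*(s_t,a)-q_t(a),\qquad u_t=V^*(s_t)-v_t,\qquad E_k=\sum_{t\ge1}(|u_t|-b_k)_+.$$
Then $E_0=0$. Let $\ell=\ln(4(L+1)|\mathcal F|/\delta)$ and $B=\ell/\lambda$. We apply Lemma 1 twice for each $k\le L$, with total failure probability at most $\delta/2$.

**Step 1: errors at the chosen actions.** By line 1, each update preserves the total weight, which is $(L+1)|\mathcal F|\le e^\ell$. Fix $k$ and write $g_t=g_{f^*,k}(s_t,a_t,q_t(a_t))$. For every $n$,
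$$\sum_{t\le n}\ln(1+\lambda g_ty_t)=\ln\big(w_{n+1}(f^*,k)\,w_{n+2}(f^*,k)\big)\le2\ell.$$
Since $|y_t|\le H$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that $\sum_{t\le n}g_ty_t\le\eta\sum_{t\le n}|g_t|+2B$.

Write $y_t=e_t(a_t)-\gamma u_{t+1}+\xi_t$, where $\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$. This noise has mean zero given $\mathcal H_t$ and $a_t$. Lemma 1(b) gives $-\sum_{t\le n}g_t\xi_t\le\eta\sum_{t\le n}|g_t|+B$.

If $g_t\ne0$, then $e_t(a_t)$ has the sign of $g_t$ and $|e_t(a_t)|>\gamma b_k+2\eta$. Using $|u_{t+1}|\le b_k+(|u_{t+1}|-b_k)_+$, we obtain
$$\sum_{t\le n}|g_t|\big(|e_t(a_t)|-\gamma b_k-2\eta\big)\le E_k+3B.$$
Every term on the left is nonnegative. Moreover $|g_t|=1$ whenever $|e_t(a_t)|\ge\gamma b_k+5\eta=b_{k+1}-\eta$. Letting $n\to\infty$,
$$\sum_{t\ge1}\big(|e_t(a_t)|-b_{k+1}+\eta\big)_+\le E_k+3B.\tag{10}$$

**Step 2: errors in the state values.** We claim that
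$$|u_t|>b_{k+1}\quad\Longrightarrow\quad\mathbb E_t\big(|e_t(a_t)|-b_{k+1}+\eta\big)_+\ge\eta/A.$$
If $u_t>b_{k+1}$, an optimal action $a^*$ satisfies $e_t(a^*)=u_t+v_t-q_t(a^*)$. It contributes at least $p_t(a^*)(\eta+v_t-q_t(a^*))\ge\eta/A$ to the expectation. If $u_t<-b_{k+1}$, then $-e_t(\hat a_t)\ge-u_t>b_{k+1}$, so $\hat a_t$ contributes at least $\eta/A$. This proves the claim.

By Lemma 1(a), (10) and $H\ell\le B$,
$$\#\{t:|u_t|>b_{k+1}\}\le z(E_k+4B),\qquad\text{where }z=\frac{2A}\eta=\frac{60AH^2}\epsilon.$$

**Step 3: the recursion.** Lowering the threshold from $b_k$ to $b_{k+1}$ adds at most $\gamma^k$ for each time just counted. Hence
$$E_{k+1}+4B\le(1+z\gamma^k)(E_k+4B).$$
It follows that $E_L+4B\le4B\Pi$, where $\Pi=\prod_{k\ge0}(1+z\gamma^k)$. Comparing the sum with an integral,
$$\ln\Pi\le\ln(1+z)+\frac1{\ln(1/\gamma)}\int_0^z\frac{\ln(1+x)}x\,dx\le\ln(1+z)+\frac{\ln^2z+4}{2\ln(1/\gamma)}.\tag{11}$$
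The last step uses $\ln(1+x)\le x$ on $[0,1]$ and $\ln(1+x)\le\ln x+1/x$ on $[1,z]$.

**Step 4: counting mistakes.** Let
$$Z_t=(|u_t|-7H\eta)_++(|e_t(a_t)|-7H\eta)_+\in[0,2H].$$
By (10) with $k=L$, we have $\sum_tZ_t\le2E_L+3B\le8B\Pi$. Also,
$$\Delta_t=u_t+\big(v_t-q_t(a_t)\big)-e_t(a_t)\le14H\eta+\big(v_t-q_t(a_t)\big)+Z_t.$$
By (1), the loss at time $t$ is at most $15H^2\eta+\mathbb E_t\sum_j\gamma^jZ_{t+j}$, and $15H^2\eta=\epsilon/2$. Lemma 2, with failure probability $\delta/2$, bounds the number of mistakes by
$$\frac{8R}\epsilon\Big(8B\Pi+2HR\ln\frac{2R}\delta\Big).$$
Substituting (11) proves the theorem. ∎
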